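# Bayesian Network Learning with Small Vertex Cover without Enumerating Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network on $n$ variables can be learned in polynomial time if its moralized graph is required to have a vertex cover of constant size $k$. The best known algorithms, due to Harviainen and Koivisto (UAI 2023), find an optimal structure in time $3^k n^{k+O(1)}$, and count or sample structures in time $n^{2k+O(1)}$ for fixed $k$. We improve all three bounds. We find an optimal structure in time $k^{-\Omega(k)}n^{k+O(1)}$, a speedup that is superexponential in $k$. We count and sample exactly in time $2^{k^2+k}n^{k+O(1)}$, which answers their question of whether these problems admit a quadratic speedup. Finally, using a recent algorithm for sums of products, we reach time $k^{\delta k}(n/k)^k n^{O(1)}$, for every $\delta>0$, for exact sampling, approximate counting, and maximization to any inverse-polynomial accuracy. Up to a factor $k^{\delta k}n^{O(1)}$, this is the time needed just to list the candidate covers.

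## 1 INTRODUCTION

Score-based learning of a Bayesian network assigns a weight to every directed acyclic graph (DAG) on the variables. One then either looks for the heaviest DAG or, in the Bayesian approach, sums over the DAGs and samples from them [Friedman and Koller, 2003]. Finding the heaviest DAG is NP-hard [Chickering, 1995], and the standard exact method takes time $2^n n^{O(1)}$ on $n$ vertices [Silander and Myllymäki, 2006].

Parameterized complexity offers ways around this hardness [Ganian and Korchemna, 2021, Grüttemeier and Komusiewicz, 2022]. Korhonen and Parviainen [2015] bounded the *vertex cover number* of the moralized graph by $k$ and solved the maximization problem in time $(2\mathrm en/k)^{2k}n^{O(1)}$. Harviainen and Koivisto [2023] obtained time $3^kn^{k+O(1)}$, with $2^k$ in place of $3^k$ for approximation or for small integer log-weights. They also counted DAGs in time $2^{\binom{2k}{2}}12^kn^{2k+O(1)}$ and sampled them after preprocessing time $(4\mathrm en/k)^{2k}n^{O(1)}$. Sampling from this class has since been applied to distribution learning [Bhattacharyya et al., 2024], but to our knowledge none of these bounds has been improved.

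We address two questions. First, the maximization algorithm visits about $n^k$ *ordered* covers, although there are only $\binom nk$ covers. Is the extra factor $k!$ needed? Second, can the exponent $2k$ for counting and sampling be halved? Harviainen and Koivisto left the latter question open.

Our main idea is to divide the DAGs into families whose total weight is a sum of products of a few small factors. Elementary variable elimination then already beats the enumeration of orders. We gain more from a theorem of Gaspers [2026], which generalizes the recent refutations of the Exponential Time Hypothesis by OpenAI and Anthropic. Subexponential algorithms have also appeared for set cover with small sets [Koana et al., 2026] and for vertex-ordering problems [arXiv:2612.48266]. The obstacles in our setting are that parent sets may be large, and that naming the parents of the cover takes $k\log n$ bits, whereas we can afford only $O(k\log k)$.

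Section 2 fixes the notation. In Section 3, we solve the maximization problem exactly in time $1.443^kn^{k+O(1)}$ and in time $k^{-\Omega(k)}n^{k+O(1)}$, and to inverse-polynomial accuracy in time $k^{\delta k}(n/k)^kn^{O(1)}$. Section 4 gives exact counting in time $2^{k^2+k}n^{k+O(1)}$. Section 5 extends the bound $k^{\delta k}(n/k)^kn^{O(1)}$ to exact sampling and approximate counting. Only the bounds involving $\delta$ rely on the theorem of Gaspers. Section 6 lists what remains open.

## 2 PROBLEM FORMULATIONS

A DAG $G$ on a set $V$ of $n$ vertices is determined by its parent sets $G_v$. A *sink* is a vertex with no children. The weight of $G$ is

$$f(G)=\prod_{v\in V}f_v(G_v),$$

where the local weights are nonnegative rationals. After clearing denominators, we take them to be integers of at most $\beta$ bits.

We use the input model of Harviainen and Koivisto [2023]: only the pairs $(v,P)$ with $f_v(P)>0$ are *listed*, and the input has size polynomial in $n$. Fix an integer $c\ge1$ such that at most $n^c$ pairs are listed. A DAG is *admissible* if all its parent sets are listed. Hidden constants may depend on $c$ and, where it appears, on $\delta$, but never on $k$. Logarithms are binary unless stated otherwise, and $[m]=\{1,\dots,m\}$.

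### 2.1 STRUCTURAL CONSTRAINTS

The *family* of $v$ is $\{v\}\cup G_v$. Moralization turns every family into a clique. Hence $S$ is a vertex cover of the moralized graph, or briefly a *cover* of $G$, exactly when every family has at most one vertex outside $S$. Equivalently, vertices outside $S$ have all their parents in $S$, and each vertex of $S$ has at most one parent outside $S$. In particular, the child sets of the outside vertices are pairwise disjoint subsets of $S$.

For $1\le k\le n$, let $\mathcal V_k$ be the set of DAGs with a cover of size at most $k$. We study three problems.

- $\mathcal V_k$-BNSL: compute $\max_{G\in\mathcal V_k}f(G)$.
- $\mathcal V_k$-BNSC: compute $\sum_{G\in\mathcal V_k}f(G)$.
- $\mathcal V_k$-BNSS: provided that this sum is positive, draw $G\in\mathcal V_k$ with probability proportional to $f(G)$.

Call a cover *proper* if it has size at most $k$ and contains no sink. This is a variant of the parent decompositions of Harviainen and Koivisto, and the next argument is theirs.

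**Lemma 1.** *Every $G\in\mathcal V_k$ has a proper cover and at most $2k$ non-sinks.*

*Proof.* Take a cover $S$ of size at most $k$ with the fewest sinks. A sink $v\in S$ would belong to no family but its own. Removing $v$ and adding its outside parent, if it has one, would give a cover with fewer sinks. So $S$ is proper. Every non-sink outside $S$ is the unique outside parent of some vertex of $S$, which gives the second claim. □

## 3 MAXIMIZATION

Both earlier algorithms guess the cover and then guess more in order to rule out cycles. Korhonen and Parviainen [2015] guess the outside parents of the cover, and Harviainen and Koivisto [2023] guess a linear order on it. We show that much of this second guess can be avoided.

**Theorem 2.** *$\mathcal V_k$-BNSL can be solved exactly and deterministically*

*(a) in time $(\log \mathrm e)^k n^{k+O(1)}$, where $\log\mathrm e<1.443$, and*

*(b) in time $k^{-\epsilon k}n^{k+O(1)}$, where $\epsilon>0$ depends only on $c$.*

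**Theorem 3.** *Fix $\delta>0$. Given $\eta\in(0,1]$, a DAG in $\mathcal V_k$ whose weight is within a factor $1+\eta$ of the maximum can be found deterministically in time $k^{\delta k}(n/k)^k(n\beta/\eta)^{O(1)}$. If the logarithms of the listed weights, in some base greater than 1, are given as integers in $[-W,W]$, then an optimal DAG can be found in time $k^{\delta k}(n/k)^k(nW)^{O(1)}$.*

### 3.1 A SMALLER BASE

Our first algorithm reveals the order of the cover gradually and forgets the parts that no longer matter.

*Proof of Theorem 2(a).* Supersets of covers are covers, so we try every $S$ of size exactly $k$. Let $w_1,\dots,w_{n-k}$ be the other vertices, and put $g_v(R)=\max_{P\subseteq R}f_v(P)$.

A *state* is an ordered partition of $S$ into nonempty *runs*, marked alternately *open* and *closed*. Initially $S$ is a single open run. A *move* splits an open run as $(Y',\{v\},Y'')$, closes $\{v\}$, drops empty parts, and merges adjacent closed runs. The *prefix* of the move is the union of $Y'$ and all earlier runs.

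If we replay $k$ moves without merging, the partition is refined into a linear order. In that order, the prefix of the move closing $v$ is exactly the set of predecessors of $v$. Conversely, any linear order can be produced while closing the vertices in any sequence: take as runs its maximal intervals of open or of closed vertices.

We arrange the $k$ moves into rounds $0,1,\dots,n-k$ and maximize the product of the following rewards.

- In round $0$, a move closing $v$ with prefix $R$ earns $g_v(R)$.
- In round $i\ge1$, such a move earns $g_v(R\cup\{w_i\})$. The first move of the round also earns $g_{w_i}(R)$, and the vertex it closes must lie in the prefix of every later move of the round.
- A round $i\ge1$ without moves earns $g_{w_i}(S)$.

Given such a sequence, take its linear order. Insert each $w_i$ just before the first vertex closed in round $i$, or at the end if there is none. The parent sets attaining the rewards respect this order, so they form a DAG with cover $S$. Conversely, given a DAG $G$ with cover $S$, fix a topological order. Close the vertices without an outside parent in round $0$, and close the children of $w_i$ in round $i$, earliest first. The product of the rewards is then at least $f(G)$.

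We find the best sequence by dynamic programming over the round, the first vertex closed in it, and the state. Let $a_k$ be the number of ordered partitions of a $k$-set. There are at most $2a_k$ states. There are at most $4ka_k$ moves in total, since a move is determined by the partition before merging, the vertex $v$, and which of $Y',Y''$ are empty. By induction from $a_0=1$,

$$\frac{a_k}{k!}=\sum_{i=1}^k\frac1{i!}\,\frac{a_{k-i}}{(k-i)!}\le(\ln2)^{-k}\sum_{i\ge1}\frac{(\ln2)^i}{i!}=(\log\mathrm e)^k .$$

The total time is therefore $\binom nk a_k n^{O(1)}\le(\log\mathrm e)^kn^{k+O(1)}$. □

### 3.2 DIVIDING THE SEARCH SPACE

We first use the polynomial input size to show that most covers behave as if the indegree were bounded. Let $\mathcal P$ consist of the listed parent sets and all sets obtained from them by deleting one element. Then $|\mathcal P|\le n^{c+1}$. Put $d=6(c+1)$.

The *hub* $K(S)$ of a set $S$ is built in polynomial time as follows. Start with $K=\emptyset$. While some $P\in\mathcal P$ satisfies $P\subseteq S$ and $|P\setminus K|\ge d$, add the elements of the first such $P$ to $K$.

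**Lemma 4.** *If $S$ is a cover of an admissible DAG, then every vertex has fewer than $d$ parents in $S\setminus K(S)$. The number of sets $S$ with $|S|\le k$ and $|K(S)|=\kappa$ is at most $(\mathrm en/k)^k(k/n^{5/6})^\kappa$.*

*Proof.* Each set $G_v\cap S$ belongs to $\mathcal P$, so the first claim follows from the stopping rule. A hub of size $\kappa$ is a union of $\lfloor\kappa/d\rfloor$ members of $\mathcal P$, with repetitions allowed. There are thus at most $n^{\kappa/6}$ such hubs. The rest of $S$ can be chosen in at most

$$\sum_{j\le k-\kappa}\frac{n^j}{j!}\le (n/k)^{k-\kappa}\sum_{j\ge0}\frac{k^j}{j!}=\mathrm e^k(n/k)^{k-\kappa}$$

ways. □

Let $m\ge2$ be a constant integer, to be chosen later, and assume $k\ge m^2$. For smaller $k$, Theorem 2(a) already gives the bounds claimed in this section.

We distribute the vertices among $m$ groups by color-coding [Alon et al., 1995]. Naor et al. [1995] construct, in time $2^{O(r)}n^{O(1)}$, a family of maps $V\to[r]$ such that every $r$-subset of $V$ is mapped injectively by some member. Take $r=\min\{2k,n\}$ and compose these maps with all maps $[r]\to[m]$. We obtain a family $\mathcal X$ of $2^{O(k)}n^{O(1)}$ colorings $\chi:V\to[m]$ such that every coloring of at most $2k$ vertices extends to a member of $\mathcal X$. We write $V_j=\chi^{-1}(j)$.

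To certify acyclicity in a unique way, we use a layering by depth, as is common in counting DAGs [Talvitie et al., 2019]. Let $S\subseteq Q\subseteq V$. Consider any choice of parent sets in which every family has at most one vertex outside $S$. For $v\in Q$, let $G_v^+\subseteq Q$ consist of $G_v\cap Q$ together with the parents of the parent of $v$ outside $Q$, if there is one.

No edge joins two vertices outside $Q$. Hence the graph is acyclic exactly when the relation $u\in G_v^+$ has no cycle or loop. This holds exactly when the equations

$$\ell(v)=1+\max\{\ell(u):u\in G_v^+\},\qquad v\in Q, \tag{1}$$

have a solution, where $\max\emptyset=0$. The solution is then unique and takes values in $[|Q|]$. We call $\ell(v)$ the *level* of $v$.

**Definition 1.** A *level frame* $F$ consists of

- disjoint sets $S,H\subseteq V$ with $|S|\le k$ and $|H|\le m$, for which we write $Q=S\cup H$ and $U=S\setminus K(S)$;
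- a coloring $\chi\in\mathcal X$;
- sets $U_1,\dots,U_m$ with union $U$, each of size at most $6dk/m$;
- a map $\lambda:Q\setminus U\to[2k]$.

Its *cell* $\mathcal C_F\subseteq\mathcal V_k$ consists of the admissible DAGs such that

1. every family has at most one vertex outside $S$;
2. if $v\in Q$ has a parent outside $Q$, then that parent has the color of $v$;
3. $(\{v\}\cup G_v^+)\cap U\subseteq U_{\chi(v)}$ for every $v\in Q$;
4. the levels agree with $\lambda$ on $Q\setminus U$.

Given $S$ with a hub of size $\kappa$, there are at most $(n+1)^m|\mathcal X|\,2^{mk}(2k)^{\kappa+m}$ ways to complete a frame. By Lemma 4, the number of level frames with hub size $\kappa$ is at most

$$2^{O(k)}n^{O(1)}\,(n/k)^k\,\big(k^2/n^{5/6}\big)^{\kappa}. \tag{2}$$

We list the frames by scanning the at most $(\mathrm en/k)^k$ sets $S$.

**Lemma 5.** *Every admissible $G\in\mathcal V_k$ lies in the cell of a level frame whose set $Q$ contains no sink of $G$.*

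*Proof.* Let $S$ be a proper cover, and let $H$ consist of the outside vertices with more than $k/m$ children. Their child sets are disjoint subsets of $S$, so $|H|\le m$. The set $Q=S\cup H$ contains no sink and has size at most $2k$.

Partition $Q$ into blocks: the child set of each non-sink outside $Q$ is a block, and the remaining vertices are singletons. Every block has size at most $k/m$. Color the blocks one at a time, always using a color with the fewest vertices so far. Each color receives at most $|Q|/m+k/m\le3k/m$ vertices of $Q$. Give every non-sink outside $Q$ the color of its children. Only non-sinks have been colored, so by Lemma 1 some $\chi\in\mathcal X$ extends this coloring.

Let $U_j$ be the union of the sets $(\{v\}\cup G_v^+)\cap U$ over $v\in Q\cap V_j$. By Lemma 4, each of these sets has at most $1+2(d-1)\le2d$ elements. Thus $|U_j|\le6dk/m$. Finally, let $\lambda$ record the levels of $G$ on $Q\setminus U$. □

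The next lemma holds when the listed weights are replaced by elements of any commutative semiring. In particular, its sums may be read as maxima.

**Lemma 6.** *For every level frame $F$, there are functions $\Phi_1,\dots,\Phi_m$ such that*

$$\sum_{G\in\mathcal C_F}f(G)=\sum_{\ell:U\to[2k]}\ \prod_{j=1}^m\Phi_j(\ell|_{U_j}). \tag{3}$$

*Each value of $\Phi_j$ can be computed with $2^{O(k)}n^{O(1)}$ operations.*

*Proof.* Extend $\ell$ to $Q$ by $\lambda$. Let $\Phi_j$ be the total weight of the choices of listed parent sets for $V_j$ under which every vertex of $V_j$ satisfies condition 1, and every vertex of $Q\cap V_j$ satisfies conditions 2 and 3 and its equation in (1).

By condition 2, such a choice determines $G_v^+$ for all $v\in Q\cap V_j$. By condition 3, the equations of these vertices involve only $\lambda$ and $\ell|_{U_j}$. So $\Phi_j$ is well defined.

Expanding the right side of (3) gives one term $f(G)$ for each pair $(G,\ell)$ in which $G$ satisfies conditions 1–3 and $\ell$ is a solution of (1) extending $\lambda$. Such an $\ell$ exists exactly when $G\in\mathcal C_F$, and it is then unique. This proves (3).

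To evaluate $\Phi_j$, we adapt the recurrence of Harviainen and Koivisto [2023]. Let $w_1,\dots,w_r$ be the vertices of $V_j\setminus Q$. For $v\in Q\cap V_j$, let $z(v)$ be the total weight of the parent sets inside $Q$ that meet the requirements on $v$. Let $z(v,w_i,P)$ be the total weight of the parent sets that contain $w_i$ and meet the requirements when $G_{w_i}=P$. For $X\subseteq Q\cap V_j$, put $t_0(X)=\prod_{v\in X}z(v)$ and

$$t_i(X)=\sum_{T\subseteq X}t_{i-1}(X\setminus T)\sum_{P}f_{w_i}(P)\prod_{v\in T}z(v,w_i,P).$$

Here $T$ is the child set of $w_i$, and $P$ ranges over its listed parent sets inside $S$. Each valid choice contributes once, so $\Phi_j=t_r(Q\cap V_j)$. The computation takes $3^{|Q|}n^{O(1)}$ operations. □

### 3.3 ARBITRARY WEIGHTS

Each factor in (3) depends on few variables, and a typical variable occurs in few factors. One step of variable elimination [Dechter, 1999] therefore removes linearly many variables.

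*Proof of Theorem 2(b).* If $n\le k^{3/2}$, we run the algorithm of Korhonen and Parviainen [2015]. Its time is $(2\mathrm en/k)^{2k}n^{O(1)}\le2^{O(k)}k^{-k/2}n^{k+O(1)}$.

Otherwise, put $m=576d^2$ and $\gamma=2^{-m-2}$. By Lemma 5, it suffices to evaluate (3), with maxima for sums, for every level frame. By (2), at most $2^{O(k)}n^{O(1)}(n/k)^kk^{3\kappa/4}$ frames have hub size $\kappa$. We claim that each of them can be evaluated in time $2^{O(k)}n^{O(1)}k^{x}$ for some $x$ with

$$3\kappa/4+x\le(1-\gamma)k. \tag{4}$$

Recall that $\kappa+|U|\le k$. If $|U|\le k/2$, try all maps $\ell$. Then $x=|U|$, and $3\kappa/4+x\le3k/4+|U|/4\le7k/8$.

Suppose that $|U|>k/2$. Since $\sum_j|U_j|\le6dk$, at most $k/4$ vertices lie in more than $24d$ of the sets $U_j$. Hence at least $k/4$ vertices of $U$ lie in at most $24d$ of them. By the pigeonhole principle, there are a nonempty $J\subseteq[m]$ with $|J|\le24d$ and a set $I\subseteq U$ with $|I|\ge\gamma k$ such that each vertex of $I$ lies in $U_j$ precisely for $j\in J$.

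The set $Y=\bigcup_{j\in J}U_j$ contains $I$ and has size at most $144d^2k/m=k/4$. Tabulate

$$\Psi(\ell|_{Y\setminus I})=\max_{\ell|_I}\prod_{j\in J}\Phi_j(\ell|_{U_j})$$

by trying all $(2k)^{|Y|}$ assignments. The other factors do not depend on $I$. We can thus maximize $\Psi\prod_{j\notin J}\Phi_j$ by trying $(2k)^{|U|-|I|}$ assignments. Both exponents are at most $x=|U|-\gamma k$, which satisfies (4).

In all cases the total time is $2^{O(k)}k^{-\gamma k}n^{k+O(1)}$. As $2^{O(k)}k^{-\gamma k/2}$ is bounded, we may take $\epsilon=\gamma/2$. □

### 3.4 BOUNDED PRECISION

When $n\ge k^3$, the bound (2) shows that there are only $2^{O(k)}(n/k)^kn^{O(1)}$ level frames. For smaller $n$ we need a second construction. The name of a vertex now takes $O(\log k)$ bits, so the factors can share outside parents instead of levels.

**Definition 2.** Let $b=3k/m$. An *interval frame* $F$ consists of a set $S$ with $|S|\le k$, a coloring $\chi\in\mathcal X$, and integers $\nu_{ij}\ge0$ for $i,j\in[m]$, such that for every $j$,

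$$|S\cap V_j|\le b,\qquad \sum_i\nu_{ij}\le b,\qquad \sum_i\nu_{ji}\le b .$$

We put $Q=S$. For a DAG, let $N_{ij}$ be the set of vertices in $V_i\setminus S$ that have a child in $V_j$. The *cell* $\mathcal C_F$ consists of the admissible DAGs with cover $S$ such that $|N_{ij}|=\nu_{ij}$ for all $i,j$, and $\chi(u)\le\chi(v)$ for every edge $(u,v)$ whose head $v$ is in $S$ or is a non-sink.

There are $2^{O(k)}(n/k)^kn^{O(1)}$ interval frames. The *width* of a function of finite-domain variables is the logarithm of the number of assignments to its arguments.

**Lemma 7.** *Let $n\le k^3$. Every admissible $G\in\mathcal V_k$ lies in the cell of an interval frame whose set $Q$ contains no sink of $G$. The total weight of any such cell is a sum, over all assignments to a set of variables, of a product of $m$ factors. Each factor has width at most $(18k/m)\log k$, and each of its values can be computed with $k^{18ck/m}n^{O(1)}$ operations.*

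*Proof.* Let $S$ be a proper cover of $G$, and list the non-sinks in topological order. Give load $1$ to each vertex of $S$, and load $\min\{m,q\}$ to each outside non-sink with $q$ children. The total load is at most $2k$.

Cut the list into intervals, ending an interval as soon as its load reaches $2k/m$. There are at most $m$ intervals, each of load at most $2k/m+m\le b$. Color the $j$th interval with $j$, extend the coloring to some $\chi\in\mathcal X$, and set $\nu_{ij}=|N_{ij}|$. Then $\sum_i\nu_{ij}\le|S\cap V_j|\le b$. Also $\sum_i\nu_{ji}\le b$, because an outside vertex contributes at most its load to this sum. Colors do not decrease along edges between non-sinks, so $G$ lies in the cell of this frame.

Now fix any interval frame. Regard each $N_{ij}$ as a variable ranging over the $\nu_{ij}$-subsets of $V_i\setminus S$. The factor $\Phi_j$ takes as arguments $N_{ij}$ and $N_{ji}$ for all $i$. Its width is at most $2b\log n\le(18k/m)\log k$. Put $C_j=(S\cap V_j)\cup\bigcup_iN_{ji}$. The value of $\Phi_j$ is the total weight of the choices of listed parent sets for $V_j$ such that

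- every family has at most one vertex outside $S$;
- for each $i$, the vertices of $V_i\setminus S$ used as parents are exactly those of $N_{ij}$;
- all parents of vertices in $C_j$ have color at most $j$;
- the graph induced on $C_j$ is acyclic.

Combine one such choice for every $j$. By the second condition, the variables equal the actual sets $N_{ij}$ of the resulting graph. Thus all vertices outside $\bigcup_jC_j$ are sinks. Along a cycle the colors could not decrease, so the cycle would lie within a single $C_j$, which is excluded. The graph therefore belongs to $\mathcal C_F$. Conversely, every DAG in $\mathcal C_F$ arises exactly once, with the variables set to its own sets $N_{ij}$.

To evaluate $\Phi_j$, note that each $w\in V_j\setminus C_j$ independently contributes $\sum_{P\subseteq S}f_w(P)$. For the at most $2b$ vertices of $C_j$, we try all choices, of which there are at most $n^{2bc}\le k^{18ck/m}$. □

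We evaluate the resulting sums with the following result.

**Theorem 8** (Gaspers [2026, Theorem 1]). *For every $\alpha>0$ there is a constant $C_\alpha\ge1$ with the following property. Let functions of finite-domain variables, with values in a commutative ring, be given as tables. Suppose that their widths are at most $B$ and sum to at most $L$. Then the sum of their product over all assignments can be computed with $C_\alpha^B2^{\alpha L}$ ring operations and machine steps, plus a number linear in the input size.*

**Lemma 9.** *For every $\delta>0$ there is an $m$ such that the following holds for $k\ge m^2$. Let $\mathcal F$ be the family of level frames if $n\ge k^3$, and of interval frames otherwise. Then $\mathcal F$ can be listed in time $2^{O(k)}(n/k)^kn^{O(1)}$. For any $F\in\mathcal F$ and any nonnegative $\beta'$-bit integer weights on the listed pairs, the total weight of $\mathcal C_F$ can be computed in time $k^{\delta k}(n\beta')^{O(1)}$.*

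*Proof.* The frames were counted above. Put $B=(12dk/m)\log k$. By Lemmas 6 and 7, the weight of a cell is a sum of products of $m$ factors, each of width at most $B$. The tables of these factors can be filled with $4^B2^{O(k)}n^{O(1)}$ operations.

Apply Theorem 8 with $L=mB=12dk\log k$ and $\alpha=\delta/(48d)$. Then $2^{\alpha L}=k^{\delta k/4}$. Since $\alpha$ does not depend on $m$, we can choose $m$ so large that $\max\{C_\alpha,4\}^B\le k^{\delta k/4}$. The number of operations is then $2^{O(k)}k^{\delta k/2}n^{O(1)}$, which is within the claimed bound.

The answer is less than $2^N$ for $N=n^2+n\beta'+1$. We therefore work in the ring $\mathbb Z/2^N\mathbb Z$, where each operation takes time $(n\beta')^{O(1)}$. □

*Proof of Theorem 3.* Apply Lemma 9 with $\delta/2$. Let $p=\lceil n^2/\log(1+\eta)\rceil$, and compute $Z_F=\sum_{G\in\mathcal C_F}f(G)^p$ for every $F\in\mathcal F$. The local weights $f_v(P)^p$ have at most $p\beta$ bits, so this takes the stated time.

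Let $\mathrm{OPT}$ be the maximum weight, which we may assume positive. Choose the frame with the largest $Z_F$. By Lemmas 5 and 7, $Z_F\ge\mathrm{OPT}^p$.

Fix the parent sets one vertex at a time, always keeping the choice that leaves the largest part of $Z_F$. Each part is computed by Lemma 9, with the weights of the excluded parent sets set to zero. A vertex has at most $2^n$ choices, so we end with a DAG $G\in\mathcal C_F$ satisfying $f(G)^p\ge2^{-n^2}Z_F$. Hence $f(G)\ge\mathrm{OPT}/(1+\eta)$.

For the second claim, replace each listed weight of logarithm $s$ by $2^{s+W}$. This preserves the ranking of the DAGs, and distinct positive weights now differ by a factor of at least $2$. Thus $\eta=1/2$ yields an optimal DAG. □

### 3.5 THE EXPONENT OF $n$

A further polynomial speedup would have a notable consequence. The following observation combines the set cover reduction of Grüttemeier and Komusiewicz [2022] with the grouping of variables of Pătraşcu and Williams [2010].

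**Proposition 10.** *Suppose that $\mathcal V_k$-BNSL with 0/1 weights and at most one parent per vertex can be solved in time $h(k)n^{\theta k+O(1)}$ for some function $h$ and some $\theta<1$. Then, for some $\theta'<1$, satisfiability of CNF formulas with $N$ variables and $M$ clauses can be decided in time $2^{\theta'N}M^{O(1)}$.*

*Proof.* Split the variables evenly into $k$ groups, and create a parentless vertex for each assignment to each group. For each group, add a vertex whose only parent must be an assignment to that group. For each clause, add a vertex whose only parent must be a partial assignment satisfying it.

An admissible DAG is a forest of stars, and its vertex cover number equals the number of partial assignments used. So $\mathcal V_k$ contains an admissible DAG exactly when the formula is satisfiable. Since $n\le k2^{\lceil N/k\rceil}+k+M$, a sufficiently large constant $k$ proves the claim. □

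For clauses of unbounded width, the existence of such an algorithm is still open [MIT Hardness Group, 2026].

## 4 COUNTING

The difficulty in exact counting is that a DAG may have several proper covers. Harviainen and Koivisto [2023] select a canonical one after enumerating both the cover and its outside parents, at a cost of $n^{2k}$. We observe that the number of proper covers does not depend on *which* vertices serve as the outside parents. It is enough to enumerate the graph they form with the cover and to fill in their names by dynamic programming.

**Definition 3.** A *shape* on $S$ is a DAG $D$ on $S$ and some unnamed vertices, called *slots*, such that $S$ is a cover of $D$ and every slot has a child.

The child sets of the slots are nonempty and disjoint. Thus there are at most $|S|$ slots, and we identify each slot with its child set.

Let $S$ be a proper cover of $G$. The *type* of $(G,S)$ is the triple $(S,D,A)$, where $D$ is the shape induced by the non-sinks of $G$, and $A\subseteq S$ is the union of the parent sets of the sinks of $G$. Every sink of $D$ lies in $A$. Call a triple $(S,D,A)$ with $|S|\le k$ *valid* if it has this property. We write $\operatorname{cov}G$ for the number of proper covers of $G$.

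**Lemma 11.** *A set $S$ of size $s$ has $O(s!\,2^{s(s-1)})$ shapes, and they can be listed within a polynomial factor of this bound.*

*Proof.* Choose an order $v_1,\dots,v_s$ of $S$. For each $v_i$, choose its parents among $v_1,\dots,v_{i-1}$. Then give it no slot parent, or one of the at most $i-1$ existing slots, or a new slot whose parents are among $v_1,\dots,v_{i-1}$. Every outcome is a shape. Every shape is obtained by following one of its topological orders. The number of outcomes is at most

$$s!\prod_{i=1}^s2^{i-1}(i+2^{i-1})=s!\,2^{s(s-1)}\prod_{i=1}^s(1+i2^{1-i})\le\mathrm e^4\,s!\,2^{s(s-1)}.$$

We remove duplicates by sorting. □

**Lemma 12.** *The type of $(G,S)$ determines $\operatorname{cov}G$. Given $S$ of size $s$ and a shape $D$, we can compute in total time $4^sn^{O(1)}$, for all valid $(S,D,A)$, both this number and the total weight $Z(S,D,A)$ of the DAGs $G$ for which $(G,S)$ has that type.*

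*Proof.* A set $T$ of non-sinks is a cover of $G$ exactly when it is a cover of the subgraph induced by the non-sinks and contains $A$. Indeed, the family of a non-sink lies in that subgraph, while the family of a sink already has the sink itself outside $T$.

So $\operatorname{cov}G$ is the number of covers of $D$ that have size at most $k$ and contain $A$. We test the at most $4^s$ vertex subsets of $D$, tally these covers by their intersection with $S$, and sum the tallies over the supersets of each $A$.

The DAGs of a valid type correspond bijectively to the following choices: fill the slots with distinct vertices of $V\setminus S$, and give the remaining outside vertices parent sets whose union is $A$. Filling slot $x$ with $w$ contributes

$$y(x,w)=f_w(D_x)\prod_{v\text{ child of }x}f_v\big((D_v\setminus\{x\})\cup\{w\}\big).$$

Let $w_1,\dots,w_{n-s}$ be the outside vertices. Let $t_0(\emptyset,\emptyset)$ be the product of $f_v(D_v)$ over the vertices $v\in S$ with no slot parent, and let $t_0$ vanish elsewhere. For a set $X$ of slots and any $A\subseteq S$, put

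$$t_i(X,A)=\sum_{x\in X}t_{i-1}(X\setminus\{x\},A)\,y(x,w_i)+\sum_{A'\cup P=A}t_{i-1}(X,A')\,f_{w_i}(P). \tag{5}$$

The two sums cover the cases in which $w_i$ fills a slot and in which it is a sink. By induction, $t_i(X,A)$ sums over the choices for $w_1,\dots,w_i$ that fill exactly $X$ and whose sinks use exactly the parents $A$. Hence $Z(S,D,A)=t_{n-s}(X,A)$, where $X$ is the set of all slots.

Each layer has at most $4^s$ entries. Each entry occurs in at most $s+n^c$ terms of the next layer, since only listed sets $P$ matter. □

**Theorem 13.** *$\mathcal V_k$-BNSC can be solved exactly and deterministically in time $2^{k^2+k}n^{k+O(1)}$.*

*Proof.* For each $r\in[4^k]$, let $Z_r$ be the sum of $Z(S,D,A)$ over the valid triples for which Lemma 12 gives $\operatorname{cov}G=r$. A DAG with exactly $r$ proper covers contributes its weight $r$ times to $Z_r$, and contributes to no other sum. By Lemma 1,

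$$\sum_{G\in\mathcal V_k}f(G)=\sum_{r=1}^{4^k}Z_r/r,$$

and all the divisions are exact. By Lemmas 11 and 12, the time is

$$\sum_{s\le k}\binom ns s!\,2^{s(s-1)}4^s\,n^{O(1)}\le2^{k^2+k}n^{k+O(1)}.\qquad\square$$

Up to a polynomial factor, this is less than the square root of the previous bound $2^{2k^2}6^kn^{2k+O(1)}$.

## 5 SAMPLING

The counting algorithm yields a sampler that never rejects a DAG.

**Corollary 14.** *$\mathcal V_k$-BNSS can be solved with preprocessing time $2^{k^2+k}n^{k+O(1)}$ and expected sampling time $n^{O(1)}$.*

*Proof.* Store the partial sums of all summations in Theorem 13 and in (5), so that a term can be drawn by binary search. Draw $r$ with probability proportional to $Z_r/r$. Then draw a triple counted in $Z_r$ with probability proportional to $Z(S,D,A)$. Finally, trace (5) backwards, choosing each term in proportion to its value. A DAG $G$ is reached through $\operatorname{cov}G$ triples, each with probability proportional to $f(G)/\operatorname{cov}G$. □

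For fixed $k$, this is the desired quadratic speedup. To remove the factor $2^{k^2}$, we combine our frames with the rejection strategy of Harviainen and Koivisto [2023].

**Theorem 15.** *For every $\delta>0$, $\mathcal V_k$-BNSS can be solved exactly with preprocessing time $k^{\delta k}(n/k)^kn^{O(1)}$ and expected sampling time $k^{\delta k}n^{O(1)}$.*

*Proof.* Take $m$ and $\mathcal F$ from Lemma 9, applied with $\delta/2$. If $k<m^2$, use Corollary 14. Otherwise, let $\mathcal C_F^*$ consist of the DAGs in $\mathcal C_F$ that have no sink in the set $Q$ of the frame. By inclusion–exclusion, their total weight is

$$Z_F^*=\sum_{X\subseteq Q}(-1)^{|X|}\sum_{G\in\mathcal C_F}f^X(G),$$

where $f^X$ is obtained from $f$ by giving weight zero to every parent set that meets $X$. Since $|Q|\le2k$, at most $4^k$ calls to Lemma 9 compute $Z_F^*$. The preprocessing stores these values and their partial sums.

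Let $\mu(G)$ be the number of frames $F\in\mathcal F$ with $G\in\mathcal C_F^*$. Lemmas 5 and 7 give $\mu(G)\ge1$ for every admissible $G\in\mathcal V_k$. In any such frame, $Q$ is a subset of the at most $2k$ non-sinks of $G$. Moreover, the map $\lambda$, or the numbers $\nu_{ij}$, are determined by $G$ and the rest of the frame. Therefore

$$\mu(G)\le M:=3^{2k}\,2^{mk}\,|\mathcal X|=2^{O(k)}n^{O(1)},$$

and we can compute $\mu(G)$ in time $Mn^{O(1)}$ by testing the candidates.

A trial has three steps.

1. Draw $F$ with probability proportional to $Z_F^*$.
2. Draw $G\in\mathcal C_F^*$ with probability $f(G)/Z_F^*$, one parent set at a time. The conditional probabilities are obtained by recomputing $Z_F^*$ with the weights of the excluded parent sets set to zero.
3. Accept $G$ with probability $1/\mu(G)$.

A trial outputs $G$ with probability exactly $f(G)/\sum_FZ_F^*$, so accepted samples have the right distribution. Each trial takes time $2^{O(k)}k^{\delta k/2}n^{O(1)}$ and succeeds with probability at least $1/M$. The stated bounds follow because $2^{O(k)}=O(k^{\delta k/2})$. □

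**Corollary 16.** *Fix $\delta>0$. For $\eta,\rho\in(0,1/2]$, the solution to $\mathcal V_k$-BNSC can be estimated within relative error $\eta$, with probability at least $1-\rho$, in expected time*

$$k^{\delta k}\big((n/k)^k+\eta^{-2}\log(1/\rho)\big)n^{O(1)}.$$

*Proof.* For $k<m^2$, use Theorem 13. Otherwise, the desired sum is the known value $\sum_FZ_F^*$ times the success probability of a trial. Unless the sum is zero, this probability is at least $1/M$. By the Chernoff bound, $O(M\eta^{-2}\log(1/\rho))$ trials suffice to estimate it. □

## 6 CONCLUDING REMARKS

We showed that learning under the vertex cover constraint does not require enumerating the orders of the cover. For exact maximization, the factor $3^k$ becomes $k^{-\Omega(k)}$. For counting and sampling, the exponent of $n$ drops from $2k+O(1)$ to $k+O(1)$. Sampling, approximate counting, and maximization with bounded precision all take time $k^{\delta k}\binom nk n^{O(1)}$.

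The algorithms of Theorems 2(a) and 13 are simple and hide no large constants. The algorithms based on frames are asymptotic results: our $\epsilon$ is tiny, and the degree of their polynomial factor grows with $c$ and $1/\delta$. The time per sample in Theorem 15 also exceeds the earlier $4^kn^{O(1)}$ for large $k$, so its gain lies in the preprocessing.

Two questions remain. Can exact maximization with arbitrary weights match the bound of Theorem 3? Our method needs subtraction, which is not available when sums are replaced by maxima. And can the factor $2^{k^2}$ in exact counting be reduced to $k^{O(k)}$? This would seem to require accounting for duplicates without enumerating the shapes.
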